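# Solution Quality Bounds for Machine Learning-Augmented Bilevel Programs: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Lin, and Saxe bound the optimality gap of a leader who models a sample of followers exactly and predicts the costs of the rest. We show that their main theorem, as printed, is false: on a two-stage stochastic program satisfying all of its assumptions, the bound fails with probability tending to one. We then give a short proof of what is true. A single estimate for a linear form replaces both their six-term decomposition for nearest neighbor regression and their ten-term decomposition for parametric regression. If the optimal decisions may be treated as fixed, as they are in the original proof, the printed bound holds with failure probability $\gamma^2$ instead of $\gamma$. Without that premise, it holds with failure probability $2N\gamma^2$, where $N$ is the number of leader decisions. The printed nearest neighbor theorem is therefore valid for $N\le 1/(2\gamma)$. This range is optimal up to a factor of order $\sqrt{\log(1/\gamma)}$.

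## 1. Introduction

This paper revisits the solution quality guarantees of Chan, Lin, and Saxe (2022), hereafter CLS, for bilevel programs with many independent followers. Their Theorem 1 treats $k$-nearest neighbor ($k$NN) regression, and their Theorem 2 is its counterpart for parametric regression. We give one proof for both and determine which hypotheses are needed.

### 1.1. Problem Motivation

The cycling network design problem studied by CLS has over a million followers, far too many to model individually. Their method retains a small sample and uses a machine learning (ML) model to predict the remaining costs. Their theorems bound the resulting loss by a bias term and a variance term, which then guide the choice of the sample. Neither term depends on how many decisions are available to the leader.

### 1.2. Technical Challenge

The assumptions of CLS describe follower costs at *fixed* leader decisions. Their proofs apply Hoeffding's inequality at *optimal* decisions, which depend on those same costs. A leader with many options can fit the noise in the sample, and the errors at the chosen decision then need not have mean zero.

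This affects the statements as well as the proofs (Proposition 1). **We therefore do not prove the theorems in their printed generality, because they are false in that generality.**

### 1.3. Contributions

1. We derive the $k$NN bound from one lemma about a linear form (Section 4.2). We obtain the full printed conclusion, with higher confidence, under the premise implicit in the original proof. The same lemma gives a bound that needs no such premise.

2. We reduce the parametric bound to the $1$NN bound by the triangle inequality, so no second probabilistic argument is needed (Section 4.3).

3. We give a counterexample to both printed theorems, show that our range of validity is nearly optimal, and show that two further conditions used tacitly by CLS cannot be dropped (Section 4.4).

The Electronic Companion contains the proofs.

## 2. Literature Review

**ML-augmented optimization.** The models and the form of the bounds are due to CLS. So are the three ingredients that we retain: comparing the true and surrogate objectives at their minimizers, bounding the bias by Lipschitz continuity, and applying Hoeffding's inequality. Their first arXiv version traces the approach to the core-set analysis of Sener and Savarese (2018). We follow the statements and numbering of the revised arXiv text and have not compared it with the journal text. We know of no other proof of these theorems and no earlier correction.

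**Sample average approximation.** A union bound over decisions is the standard way to handle a data-dependent minimizer (Kleywegt et al. 2002), and covering arguments extend it to infinite sets (Shapiro et al. 2009, Chapter 5). The closest analogue we know of our corrected bound (7) is Theorem 3.1 of Otero and Demeulemeester (2026). It combines a Lipschitz bias term with a covering-number term for weighted sample averages at one context. We claim no novelty for this technique, and we do not invoke these results.

**Scenario reduction and selection effects.** Moving the weight of a discarded scenario to its nearest retained neighbor is classical (Dupačová et al. 2003). Keutchayan et al. (2021) bound the loss of a reduced model by its approximation error over a set containing both optimal solutions. Our main counterexample is an instance of the optimizer's curse (Smith and Winkler 2006).

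## 3. Model Preliminaries

We recall the bilevel model (Section 3.1), its two approximations (Section 3.2), and the bounds claimed for them (Section 3.3). Logarithms are natural.

### 3.1. The Bilevel Model

The leader chooses $\mathbf x$ from a closed, bounded set $\mathcal X$ at cost $f(\mathbf x)$. Each follower $s$ in a finite set $\mathcal S$ has a weight $q^s\ge0$, and its optimal response costs the leader $G^s(\mathbf x)\in[0,\bar G]$. Write $\mathbf G(\mathbf x)=(G^s(\mathbf x))_{s\in\mathcal S}$, and let $\mathbf x^*$ minimize

$$F(\mathbf x)=f(\mathbf x)+\sum_{s\in\mathcal S}q^sG^s(\mathbf x).\tag{1}$$

As in CLS, the follower costs are random. We assume that optimal solutions exist and are chosen measurably.

### 3.2. ML-Augmented Models

Fix a sample $\mathcal T\subseteq\mathcal S$ and let $\mathcal U=\mathcal S\setminus\mathcal T$. We assume $\mathcal U\neq\emptyset$, since otherwise both models below coincide with (1). Each follower has a fixed feature vector $\mathbf f^s$, and $d_{st}$ is the distance between $\mathbf f^s$ and $\mathbf f^t$.

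For $s\in\mathcal U$ and $1\le k\le|\mathcal T|$, let $\mathcal T_k(s)$ consist of the $k$ sampled followers nearest to $s$, with ties broken in advance. Write $\mathcal T_1(s)=\{\nu(s)\}$, and let $m_k^t$ count the $s\in\mathcal U$ with $t\in\mathcal T_k(s)$.

The *$k$NN-augmented model* minimizes

$$\hat F_k(\mathbf x)=f(\mathbf x)+\sum_{t\in\mathcal T}q^tG^t(\mathbf x)+\sum_{s\in\mathcal U}\frac{q^s}{k}\sum_{t\in\mathcal T_k(s)}G^t(\mathbf x).\tag{2}$$

The *parametric regression-augmented model* minimizes

$$\hat F_{\rm PR}(\mathbf x,\boldsymbol\theta)=f(\mathbf x)+\sum_{t\in\mathcal T}q^tG^t(\mathbf x)+\sum_{s\in\mathcal U}q^sP(\mathbf f^s;\boldsymbol\theta)\tag{3}$$

over $\mathcal X\times\Theta$, subject to the training loss constraint

$$\sum_{t\in\mathcal T}m_1^t\,\bigl|P(\mathbf f^t;\boldsymbol\theta)-G^t(\mathbf x)\bigr|\le\bar L.\tag{4}$$

We call $\mathbf x$ *trainable* if (4) holds for some $\boldsymbol\theta\in\Theta$.

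### 3.3. The Claimed Bounds

Let

$$\bar Q=\max_{s\in\mathcal U}q^s,\qquad D_k=\frac1k\sum_{s\in\mathcal U}\sum_{t\in\mathcal T_k(s)}d_{st},\qquad V_k=|\mathcal U|+\sum_{t\in\mathcal T}\Bigl(\frac{m_k^t}{k}\Bigr)^2.$$

For $\gamma\in(0,1)$, define

$$E_k(\gamma)=2\mu\bar QD_k+2\bar Q\bar G\sqrt{V_k\log(1/\gamma)},\qquad E_{\rm PR}(\gamma)=E_1(\gamma)+2\bar Q(\bar L+\lambda D_1),\tag{5}$$

where $\mu$ and $\lambda$ are the Lipschitz constants introduced below. Theorems 1 and 2 of CLS assert that, with probability at least $1-\gamma$, an optimal decision $\hat{\mathbf x}$ of the respective model has gap $F(\hat{\mathbf x})-F(\mathbf x^*)$ at most $E_k(\gamma)$ or $E_{\rm PR}(\gamma)$.

## 4. Theoretical Properties

We state the assumptions in Section 4.1 and the bounds in Sections 4.2 and 4.3. Section 4.4 shows how little they can be improved, and Section 4.5 discusses their use.

### 4.1. Assumptions

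**Assumption 1.** *For fixed $\mathbf x,\mathbf x'\in\mathcal X$, the pairs $(G^s(\mathbf x),G^s(\mathbf x'))$, $s\in\mathcal S$, are mutually independent.*

**Assumption 2.** *For fixed $\mathbf x\in\mathcal X$ and all $s,t\in\mathcal S$, we have $|\mathbb EG^s(\mathbf x)-\mathbb EG^t(\mathbf x)|\le\mu d_{st}$.*

**Assumption 3.** *For every $\boldsymbol\theta\in\Theta$, the function $P(\cdot\,;\boldsymbol\theta)$ is $\lambda$-Lipschitz.*

These are the assumptions of CLS, with one clarification. They word Assumption 1 for two followers at a time, but interpret it as independent sampling and use mutual independence in Hoeffding's inequality. Pairwise independence would not suffice (Proposition 3).

The next condition formalizes the step in which CLS treat the optimal decisions as fixed.

**Condition (C).** *Conditionally on $(\hat{\mathbf x},\mathbf x^*)$, Assumptions 1 and 2 hold at the decisions $\hat{\mathbf x}$ and $\mathbf x^*$.*

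Condition (C) follows from the assumptions when both decisions are nonrandom. In general it is a strong additional requirement, so we state each bound with and without it.

### 4.2. Bound on $k$NN-Augmented Model Solution

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\hat{\mathbf x}\in\mathcal X$ be any decision, possibly depending on the costs. The inequality*

$$F(\hat{\mathbf x})-F(\mathbf x^*)\le\hat F_k(\hat{\mathbf x})-\hat F_k(\mathbf x^*)+E_k(\gamma)\tag{6}$$

*holds with probability at least*

- *(a) $1-\gamma^2$, for arbitrary $\mathcal X$, if Condition (C) holds;*
- *(b) $1-2N\gamma^2$, with no further condition, if $|\mathcal X|=N<\infty$.*

*In particular, if $\hat{\mathbf x}$ minimizes $\hat F_k$, then $F(\hat{\mathbf x})-F(\mathbf x^*)\le E_k(\gamma)$ with these probabilities.*

Part (a) strengthens the printed conclusion under the premise of the original proof. Part (b) gives the printed theorem unchanged whenever $N\le1/(2\gamma)$. For every finite $N$, replacing $\gamma$ by $\sqrt{\gamma/(2N)}$ shows that, with probability at least $1-\gamma$, a minimizer of $\hat F_k$ satisfies

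$$F(\hat{\mathbf x})-F(\mathbf x^*)\le2\mu\bar QD_k+\bar Q\bar G\sqrt{2V_k\log(2N/\gamma)}.\tag{7}$$

This covers binary leader decisions, such as those in cycling network design.

**Remark 1 (Infinite decision sets).** Suppose there are $N$ fixed decisions $\mathbf x_i$ such that, almost surely, every $\mathbf x\in\mathcal X$ satisfies $\|\mathbf G(\mathbf x)-\mathbf G(\mathbf x_i)\|_\infty\le\varepsilon$ for some $i$. Then part (b) and (7) hold with $4\bar Q|\mathcal U|\varepsilon$ added to the right-hand side.

### 4.3. Bound on Parametric Regression-Augmented Model Solution

**Theorem 2.** *Let Assumptions 1–3 hold, let $(\hat{\mathbf x},\hat{\boldsymbol\theta})$ solve (3)–(4), and suppose that $\mathbf x^*$ is almost surely trainable. Then $F(\hat{\mathbf x})-F(\mathbf x^*)\le E_{\rm PR}(\gamma)$ with probability at least $1-\gamma^2$ under Condition (C), and with probability at least $1-2N\gamma^2$ if $|\mathcal X|=N$.*

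The reason is that a solution of the parametric model is nearly as good as $\mathbf x^*$ in the $1$NN model. CLS use the trainability of $\mathbf x^*$ in their proof, although it is absent from their statement.

### 4.4. Tightness of the Bounds

The first result refutes both printed theorems.

**Proposition 1.** *For all integers $p,r\ge1$, there is a two-stage stochastic program with linear recourse, $|\mathcal T|=p$, $|\mathcal U|=pr$, and $\mathcal X=\{0,1\}^{p+1}$ with the following properties. Assumptions 1–3 hold, every decision is trainable, and the $1$NN and parametric models have the same unique optimal decision $\hat{\mathbf x}$. Moreover,*

$$E_1(\gamma)=E_{\rm PR}(\gamma)=2\sqrt{pr(r+1)\log(1/\gamma)},\qquad F(\hat{\mathbf x})-F(\mathbf x^*)\ge W-1,$$

*where $W\sim\mathrm{Binomial}(pr,1/2)$.*

For example, take $p=100$, $r=1$, and $\gamma=0.05$. The claimed 95% bound is $\sqrt{800\log20}<49$, yet the gap is at least $49$ with probability greater than $1/2$.

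For fixed $\gamma$ and $p\to\infty$, the claimed bound is $o(pr)$ while $W/(pr)\to1/2$ in probability. The failure probability thus tends to one. The corrected bound (7) is $O(pr)$ on these instances, so it has the right order.

**Proposition 2.** *Let $\gamma\in(0,1/2]$ and let $N\ge22\sqrt{\log(1/\gamma)}/\gamma$ be even. There is an instance with $|\mathcal X|=N$, satisfying Assumptions 1 and 2, in which some minimizer of $\hat F_k$ has gap greater than $E_k(\gamma)$ with probability greater than $\gamma$.*

Like the theorem of CLS, Theorem 1(b) allows any optimal solution. For such a guarantee, Proposition 2 shows that the range $N\le1/(2\gamma)$ can be enlarged by at most a factor of order $\sqrt{\log(1/\gamma)}$.

**Proposition 3.** *(i) Theorem 2 is false without trainability, even for deterministic costs and $N=2$. (ii) The printed $k$NN bound is false under pairwise independence alone, even for $N=2\le1/(2\gamma)$.*

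### 4.5. Practical Implications

The corrected bound involves the same quantities $D_k$ and $V_k$ as the printed one, so the rationale for the sampling rule of CLS is unchanged. The required sample size does change.

Let $m=|\mathcal S|$, $p=|\mathcal T|$, and $k=1$, and suppose that $m_1^t=O(m/p)$ uniformly in $t$. Then $V_1=O(m^2/p)$, and the last term of (7), divided by $m$, is

$$O\Bigl(\bar Q\bar G\sqrt{\log(2N/\gamma)/p}\Bigr).$$

The sample should therefore be large relative to $\log N$. Proposition 1 shows that the gap per follower need not vanish when the two are comparable.

## 5. Conclusion

Both solution quality bounds rest on one tail estimate for a linear form in the follower costs. It yields the printed bounds when the optimal decisions may be treated as fixed. Otherwise, a term reflecting the size of the leader's decision set is unavoidable, and the same estimate supplies it. We have not revisited Theorems 3 and 4 of CLS, which concern the growth of the expressions in (5). Their computational findings do not depend on the issue raised here.

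---

# Electronic Companion

## EC.1. Proofs of Solution Quality Bounds

The only external result used in this section is Hoeffding's inequality (Hoeffding 1963, Theorem 2). If independent random variables $Z_i$ lie in fixed intervals of lengths $\ell_i$, then for $\gamma\in(0,1)$,

$$\mathbb P\Bigl(\sum_i(Z_i-\mathbb EZ_i)>\sqrt{\textstyle\log(1/\gamma)\sum_i\ell_i^2}\Bigr)\le\gamma^2.$$

### EC.1.1. Proof of Theorem 1

*We first bound one linear form.* For $\mathbf Y\in\mathbb R^{\mathcal S}$, let

$$R(\mathbf Y)=\sum_{s\in\mathcal U}\frac{q^s}{k}\sum_{t\in\mathcal T_k(s)}(Y^s-Y^t).$$

**Lemma EC.1.** *Suppose that the $Y^s$ are independent, that each lies in a fixed interval of length $\bar G$, and that $|\mathbb EY^s-\mathbb EY^t|\le\mu d_{st}$ for all $s,t$. Then $\mathbb P\bigl(R(\mathbf Y)>E_k(\gamma)/2\bigr)\le\gamma^2$.*

*Proof.* Taking expectations term by term gives $\mathbb ER(\mathbf Y)\le\mu\bar QD_k$. The coefficients of $R$ have absolute value at most $\bar Q$ at $s\in\mathcal U$ and at most $\bar Qm_k^t/k$ at $t\in\mathcal T$, so their squares sum to at most $\bar Q^2V_k$. By Hoeffding's inequality, $R(\mathbf Y)$ exceeds its mean by more than $\bar Q\bar G\sqrt{V_k\log(1/\gamma)}$ with probability at most $\gamma^2$. ∎

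*We then apply the lemma to the costs.* By (1) and (2), $F(\mathbf x)-\hat F_k(\mathbf x)=R(\mathbf G(\mathbf x))$. Inequality (6) therefore says exactly that

$$R(\mathbf G(\hat{\mathbf x}))-R(\mathbf G(\mathbf x^*))\le E_k(\gamma).\tag{EC.1}$$

For (a), condition on $(\hat{\mathbf x},\mathbf x^*)$. By Condition (C), the lemma applies to $\mathbf Y=\frac12\bigl(\mathbf G(\hat{\mathbf x})-\mathbf G(\mathbf x^*)\bigr)$, whose entries lie in $[-\bar G/2,\bar G/2]$. The left side of (EC.1) equals $2R(\mathbf Y)$. Hence (EC.1) fails with conditional probability, and so with probability, at most $\gamma^2$.

For (b), apply the lemma to the $2N$ vectors $\pm\mathbf G(\mathbf x)$, $\mathbf x\in\mathcal X$. Outside an event of probability at most $2N\gamma^2$, we have $|R(\mathbf G(\mathbf x))|\le E_k(\gamma)/2$ for every $\mathbf x$. This implies (EC.1). ∎

Remark 1 follows by applying the last argument to $\mathbf x_1,\dots,\mathbf x_N$ and using $|R(\mathbf Y)-R(\mathbf Y')|\le2\bar Q|\mathcal U|\,\|\mathbf Y-\mathbf Y'\|_\infty$.

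### EC.1.2. Proof of Theorem 2

Let $\Delta=\bar Q(\bar L+\lambda D_1)$. If $(\mathbf x,\boldsymbol\theta)$ satisfies (4), the triangle inequality and Assumption 3 give

$$\bigl|\hat F_{\rm PR}(\mathbf x,\boldsymbol\theta)-\hat F_1(\mathbf x)\bigr|\le\bar Q\sum_{s\in\mathcal U}\Bigl(\lambda d_{s\nu(s)}+\bigl|P(\mathbf f^{\nu(s)};\boldsymbol\theta)-G^{\nu(s)}(\mathbf x)\bigr|\Bigr)\le\Delta.$$

Choose $\boldsymbol\theta^*$ such that $(\mathbf x^*,\boldsymbol\theta^*)$ satisfies (4). Then

$$\hat F_1(\hat{\mathbf x})-\Delta\le\hat F_{\rm PR}(\hat{\mathbf x},\hat{\boldsymbol\theta})\le\hat F_{\rm PR}(\mathbf x^*,\boldsymbol\theta^*)\le\hat F_1(\mathbf x^*)+\Delta.$$

Theorem 1 with $k=1$ now bounds the gap by $2\Delta+E_1(\gamma)=E_{\rm PR}(\gamma)$, with the stated probabilities. ∎

## EC.2. Proofs of Bound Tightness Results

### EC.2.1. Proof of Proposition 1

*We begin with the instance.* There are $p$ groups of followers. Group $i$ has one sampled follower $t_i$ and $r$ unsampled followers. All of them have weight one, and their common feature vector is the $i$th unit vector of $\mathbb R^p$. The leader chooses $(\mathbf z,u)\in\{0,1\}^p\times\{0,1\}$ at cost $f=u$.

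Each follower $s$ draws an independent fair bit $\omega^s$. For $s$ in group $i$, its cost is the value of a linear program:

$$G^s(\mathbf z,u)=\min\{y\ge0:\ y+u\ge z_i-\omega^s,\ y+u\ge\omega^s-z_i\}=(1-u)\,|z_i-\omega^s|.$$

For the parametric model, take $P(\mathbf f;\boldsymbol\theta)=\boldsymbol\theta^\top\mathbf f$, $\Theta=[0,1]^p$, and $\bar L=0$.

*Next, we check the assumptions.* The followers are independent, and their costs are identically distributed at every fixed decision. Assumptions 1–3 thus hold with $\mu=0$ and $\lambda=\sqrt p$ in the Euclidean metric. We also have $\bar Q=\bar G=1$, $D_1=0$, and $V_1=pr+pr^2$, which gives the stated values of $E_1$ and $E_{\rm PR}$.

Constraint (4) says that $\theta_i=G^{t_i}(\mathbf z,u)$ for every $i$. Hence every decision is trainable, and both models minimize

$$\hat F_1(\mathbf z,u)=u+(r+1)(1-u)\sum_{i=1}^p|z_i-\omega^{t_i}|.$$

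*Finally, we compute the gap.* The unique minimizer has $u=0$ and $z_i=\omega^{t_i}$. Its true cost $W$ is the number of unsampled followers whose bit differs from the sampled bit in their group. Given the sampled bits, these $pr$ events are independent and have probability $1/2$, so $W\sim\mathrm{Binomial}(pr,1/2)$. Any decision with $u=1$ has true cost one, so $F(\mathbf x^*)\le1$. ∎

The example does not rely on discrete costs. To give the costs densities, add to each $G^s$ an independent uniform variable on $[0,\delta]$ that does not depend on the decision, and take $\Theta=[0,1+\delta]^p$. The optimal decisions and the gap are unchanged, while the bounds are multiplied by $1+\delta$.

### EC.2.2. Proof of Proposition 2

*We begin with the instance.* Let $J=N/2$, $\mathcal X=\{\pm1,\dots,\pm J\}$, and $f=0$, with all weights equal to one. There are $k=n^2$ sampled followers, with feature $0$ and constant cost $1/2$. There are $n$ unsampled followers, with feature $1$ and costs $G^s(\pm j)=(1\pm\sigma_{sj})/2$, where the $\sigma_{sj}$ are independent uniform signs.

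All means equal $1/2$, so the assumptions hold with $\mu=0$. Also $\bar Q=\bar G=1$ and $V_k=n+1$. The function $\hat F_k$ is constant, so every decision minimizes it. The largest gap among these decisions is $\max_j\bigl|\sum_{s\in\mathcal U}\sigma_{sj}\bigr|$.

*We then estimate the failure probability.* Let $a=2\sqrt{\log(1/\gamma)}\ge1$, so that $E_k(\gamma)=a\sqrt{n+1}$. By the central limit theorem and independence across $j$, the probability that the largest gap exceeds $E_k(\gamma)$ tends to $1-(1-\rho)^J$ as $n\to\infty$. Here $\rho=\mathbb P(|Z|>a)$ for a standard normal $Z$ with density $\varphi$.

The inequality $\mathbb P(Z>a)\ge a\varphi(a)/(1+a^2)$ (Gordon 1941) gives

$$\rho\ge\frac{\varphi(a)}{a}=\frac{\gamma^2}{\sqrt{8\pi\log(1/\gamma)}}.$$

Thus $J\rho\ge11\gamma/\sqrt{8\pi}>2\gamma$. The limit is at least $1-e^{-2\gamma}$, which exceeds $\gamma$ on $(0,1/2]$. Any sufficiently large $n$ gives the required instance. ∎

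### EC.2.3. Proof of Proposition 3

*For (i),* take one sampled and one unsampled follower, both with feature $0$ and weight one. Let $\mathcal X=\{0,1\}$, $G^s(x)=x$, and $f(x)=M(1-x)$ with $M>2$. Use linear regression with $\Theta=[0,1]$ and $\bar L=1/2$.

Every prediction is zero, so only $x=0$ is trainable. Its gap is $M-2$, whereas $E_{\rm PR}(\gamma)$ does not depend on $M$. For large $M$, the bound fails with probability one.

*For (ii),* we use the standard parity construction of pairwise independent bits. For each of the $63$ nonzero vectors $v\in\mathbb F_2^6$, create a sampled follower $t_v$ of weight zero and an unsampled follower $s_v$ of weight one. The two share a feature vector that no other follower has.

Let the $\omega^{t_v}$ be independent fair bits, and let $\omega^{s_v}=\langle v,\zeta\rangle$ for an independent uniform $\zeta\in\mathbb F_2^6$. Any two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so all these bits are fair and pairwise independent. Set $\mathcal X=\{0,1\}$, $f=0$, $k=1$, and $G^s(x)=|x-\omega^s|$. Then $\mu=0$, $\bar Q=\bar G=1$, and $V_1=126$.

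With probability $1/128$, we have $\zeta=0$ and a majority of the sampled bits equal one. On this event $\hat x=1$, $x^*=0$, and the gap is $63$. For $\gamma=1/256$, however, $E_1(\gamma)=\sqrt{504\log256}<53$. The bound therefore fails with probability at least $2\gamma$. ∎
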